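# Measurement limits of two-level and other reweighted ℓ₁ methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-level ℓ₁-norm gives weight ρ to the K largest components and weight one to the others. For ρ = 0 and K = k, its global minimizer recovers every k-sparse signal in ℝⁿ from 2k noiseless measurements. We show that the associated reweighted method, started from ℓ₁ minimization, does not inherit this saving. For any matrix and any number of iterations, a guarantee for all k-sparse signals and all resolutions of ties requires at least a constant times

$$k+\frac{k\log(n/k)}{\log(2\min\{k,1/\rho\})}$$

measurements, where k ≥ 2 and n ≥ 2k. The same bound holds for every scheme that starts from ℓ₁ minimization, returns basic solutions, and lowers weights, to no less than ρ, only on the current basis. It is optimal for this class: random weights attain it, although without an efficient running time guarantee.

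We also compare the two-level method with ℓ₁ minimization on a fixed matrix. For K ≤ n − k, one reweighting never improves uniform recovery. For sufficiently large K, there are matrices on which two reweightings recover every k-sparse signal while ℓ₁ minimization fails on a 2-sparse one.

*Keywords:* Compressed sensing; Two-level ℓ₁-norm; Reweighted ℓ₁ minimization; Lower bound

## 1. Introduction

A signal $\bar x\in\mathbb R^n$ with at most $k$ nonzero components is to be recovered from $b=\Phi\bar x$, where $\Phi\in\mathbb R^{m\times n}$. We consider uniform recovery, in which one matrix must work for all such signals. Minimizing the ℓ₀-norm needs $2k$ measurements, while ℓ₁ minimization needs order $k\log(en/k)$, even with the best matrix [2].

Reweighted methods try to close this gap by solving a sequence of problems

$$\min_x\ \|x\|_w:=\sum_{i=1}^n w(i)|x(i)|\quad\text{s.t. }\Phi x=b. \tag{1}$$

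The first problem has $w\equiv1$, and each solution determines the next weights. In [3–5], the weights depend on the values of the components. Huang, Liu, Shi, Van Huffel and Suykens [1] use their order instead: the $K$ largest components receive weight $\rho\in[0,1)$, and the others receive weight one. We call this procedure, Algorithm 2 of [1], the *two-level method*. It is a descent method for the two-level ℓ₁-norm. The recovery theorem of [1] concerns the global minimizer of that penalty, and the recovery analysis of the algorithms is left open there.

For global minimizers, a good deal is known. Tran and Webster [6] showed that the usual null space property suffices for the two-level penalty. The case $\rho=0$, $K=k$ is the trimmed lasso, which only needs every $2k$ columns to be independent [7]. Similarly, the coefficient of $k\log(n/k)$ for ℓ_q minimization vanishes as $q\to0$ [8,9].

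Less is known about the algorithms. Davies and Gribonval [10] constructed particular matrices on which ℓ₁ minimization and a family of reweighted methods both fail. Yin and Xin [11] gave an iterative ℓ₁ method whose uniform guarantee is no worse than that of ℓ₁ minimization. Khajehnejad et al. [12] showed that one reweighting improves non-uniform recovery for Gaussian matrices and suitable random amplitudes. To our knowledge, the number of measurements that reweighting needs with the best possible matrix has not been determined.

A simple case shows the obstruction. Suppose that the difference of two columns, $\varphi_1-\varphi_2$, has a representation of ℓ₁-norm less than one, and let $\bar x=e_1-e_2$. A basic solution that uses both columns is already $\bar x$. Every other basic solution omits one of them, so that column has weight one in the next problem. Then $\bar x$ costs at least one and is not optimal. No number of iterations helps.

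To state the general result, let

$$\Gamma=\frac{k}{1+\rho(k-1)},\qquad M(n,k,\rho)=k+\frac{k\log(n/k)}{\log(2\Gamma)}. \tag{2}$$

Here $\Gamma\ge1$, and $\frac12\min\{k,1/\rho\}\le\Gamma\le\min\{k,1/\rho\}$. We prove the following.

* The two-level method, and every scheme in the class of Definition 1 below, needs $m\ge M/14$ (Theorem 2).
* A scheme in this class with random weights succeeds with $m=O(M)$, with probability one but without an efficient time bound (Theorems 3 and 4). For $\rho=0$, the optimal order for the class is therefore $k\log n/\log k$.
* For $K\le n-k$, one two-level reweighting gives exactly the uniform guarantee of ℓ₁ minimization (Theorem 5). For sufficiently large $K$, two reweightings can improve it by an unbounded factor, and $k$ reweightings approach the limit set by our necessary condition (Theorem 6).

Section 2 proves the lower bound, and Section 3 proves the matching upper bound. Section 4 compares the two-level method with ℓ₁ minimization. Section 5 states what remains open.

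## 2. Lower bound for reweighted ℓ₁ minimization

### 2.1. Reweighting schemes

Throughout, $0\le\rho<1$, $k\ge2$, $n\ge2k$, and $S$ denotes the support of $\bar x$ when a signal is fixed. A solution of $\Phi x=b$ is *basic* if the columns on its support are linearly independent.

We use two standard facts from linear programming. First, (1) always has a basic minimizer, so a unique minimizer is basic. Second, a feasible $x$ is a minimizer if and only if some $y$ in the row space of $\Phi$ satisfies

$$y(i)=w(i)\operatorname{sgn}x(i)\ \text{ if }x(i)\ne0,\qquad |y(i)|\le w(i)\ \text{ for all }i. \tag{3}$$

We call $y$ a *certificate*.

A *top set* of $x$ consists of $K<n$ indices carrying its largest absolute values. A *run* of the two-level method starts from any ℓ₁ minimizer $x_0$. Given $x_l$, it chooses any top set $I_l$ and any minimizer $x_{l+1}$ of (1) with weight $\rho$ on $I_l$ and one elsewhere. The method *recovers* $\bar x$ if every run contains $\bar x$. It does so *within $T$ reweightings* if every run has $x_l=\bar x$ for some $l\le T$.

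The next definition allows arbitrary rules for the weights and favourable choices among minimizers.

**Definition 1** (*admissible sequence*). Let $w_0\equiv1$, let $w_l\in[\rho,1]^n$, and let $x_l$ minimize (1) with weights $w_l$. The sequence is *admissible* if, for each $l$, there is a set $Z_l$ of linearly independent columns such that $x_l$ is supported in $Z_l$ and $w_{l+1}=1$ outside $Z_l$. A signal $\bar x$ is *reachable* if some admissible sequence for $b=\Phi\bar x$ contains it.

With basic solutions and normalized weights, the methods of [3–5] are admissible for $\rho=0$, under any schedule of their smoothing or threshold parameters. If every $m$ columns are independent and $K\le m$, every two-level run with basic iterates is admissible as well. Methods that give different weights to different zero components, such as the non-separable method of [13], are not covered.

### 2.2. A necessary condition

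On the range of $\Phi$, define the norm

$$\|b\|_\Phi=\min\{\|x\|_1:\Phi x=b\}.$$

**Theorem 1.** *Let $\bar x$ have $s\ge1$ nonzero components, and put $\sigma=\operatorname{sgn}\bar x$. If $\bar x$ is reachable, or if the two-level method recovers it, then*

$$\|\Phi\sigma\|_\Phi\ge1+\rho(s-1). \tag{4}$$

**Proof.** We first show that $\bar x$ minimizes (1) for some $w\in[\rho,1]^n$ that equals one at an index of $S$.

Suppose that $\bar x$ is reachable, and take the first $l$ with $x_l=\bar x$. If $l=0$, use $w_0$. Otherwise $S\not\subseteq Z_{l-1}$, because two solutions supported on the same independent set coincide. Hence $w_l$ has the required property.

Suppose instead that the two-level method recovers $\bar x$. Construct a run with basic iterates. Whenever $x_l\ne\bar x$, the same argument gives $i\in S$ with $x_l(i)=0$. Since $K<n$, we can choose $I_l$ to omit $i$. This run contains $\bar x$, and we use the weights at its first occurrence.

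Now let $y$ be a certificate for $\bar x$ and $w$. Then $\|y\|_\infty\le1$, so every $z$ with $\Phi z=\Phi\sigma$ satisfies

$$\|z\|_1\ge y^Tz=y^T\sigma=\sum_{i\in S}w(i)\ge1+\rho(s-1).\qquad\square$$

The proof allows $K$ to depend on the data and on the iteration. Also, (4) involves only the signs of $\bar x$. When it fails, it excludes every signal with that sign pattern, however fast its amplitudes decay. Since there are finitely many basic solutions, an admissible sequence cannot even converge to such a signal.

### 2.3. Number of measurements

We combine (4) with the packing argument used for ℓ₁ and ℓ_q minimization in [9,14].

**Theorem 2.** *Suppose that, for every sign pattern with at most $k$ nonzero entries, some signal with that pattern is reachable or is recovered by the two-level method. Then, with $r=\lfloor k/2\rfloor$,*

$$m\ge\max\left\{k,\ \frac{r\log(n/4r)}{2\log(1+2\Gamma)}\right\}\ge\frac{M(n,k,\rho)}{14}.$$

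**Proof.** In both cases of Theorem 1, the signal is a basic solution. Thus $m\ge k$.

By [2, Lemma 10.12], there are at least $(n/4r)^{r/2}$ subsets of $\{1,\dots,n\}$ of size $r$ whose pairwise intersections have size less than $r/2$. For two of them, $A$ and $B$, the vector $\mathbf 1_A-\mathbf 1_B$ is a sign pattern with between $r+1$ and $k$ nonzero entries. Theorem 1 gives

$$\|\Phi\mathbf 1_A-\Phi\mathbf 1_B\|_\Phi\ge1+\rho r.$$

Moreover, $\|\Phi\mathbf 1_A\|_\Phi\le r$. The open balls of radius $(1+\rho r)/2$ around these points are disjoint and lie in a ball of radius $r+(1+\rho r)/2$. Comparing volumes in the range of $\Phi$ gives

$$\left(\frac n{4r}\right)^{r/2}\le\left(1+\frac{2r}{1+\rho r}\right)^m\le(1+2\Gamma)^m.$$

This proves the first inequality. Since $k/3\le r\le k/2$ and $\log(1+2\Gamma)\le2\log(2\Gamma)$, it follows that

$$\frac{k\log(n/2k)}{\log(2\Gamma)}\le12m.$$

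The remaining part of $M$ is $k+k\log2/\log(2\Gamma)\le2m$. □

For $\rho=0$, the bound reads

$$m\ge\frac{k\log(2n)}{14\log(2k)}.$$

For fixed $k$, this grows without bound in $n$, while the global minimizer needs only $2k$ measurements. Reducing $\rho$ below $1/k$ changes the bound by at most a constant factor.

## 3. Randomly reweighted method

### 3.1. Algorithm and recovery condition

Let $\Phi$ have full row rank. A *basis* is a set $Z$ of $m$ independent columns, and $z^Z$ denotes the solution of $\Phi z=b$ supported in $Z$.

We resolve degeneracy by the classical perturbation rule [15]. Put

$$\tilde b=b+(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^T,$$

and let $\tilde z^Z$ be the corresponding solution for $\tilde b$. Each of its components on $Z$ is a nonzero polynomial in $\varepsilon$. Fix $\varepsilon>0$ so small that, for every basis, these components are nonzero and agree in sign with the nonzero components of $z^Z$.

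Call $Z$ *$w$-optimal* if $\tilde z^Z$ minimizes (1) for $\tilde b$. Such a basis always exists. A certificate for $\tilde z^Z$ is also one for $z^Z$, so $z^Z$ then minimizes (1) for $b$.

**Algorithm 1.** Randomly reweighted ℓ₁ minimization.

* Set $w:\equiv1$.

**repeat**

* Find any $w$-optimal basis $Z$, and set $x:=z^Z$;
* Draw $w(i)$, $i\in Z$, independently and uniformly from $[\rho,1]$, and set $w(i):=1$ for $i\notin Z$;

**until** $x$ is $k$-sparse

* Return $x$.

The iterates form an admissible sequence. Random weights in an interval appear, for a different purpose, in the randomized lasso [16].

**Theorem 3.** *Suppose that every $2k$ columns of $\Phi$ are independent and that*

$$2\|v_S\|_\infty+\rho\|v_S\|_1<\|v_{S^c}\|_1 \tag{5}$$

*for every nonzero $v\in\ker\Phi$ and every $S$ with $|S|\le k$. Then, for every $k$-sparse $\bar x$, Algorithm 1 returns $\bar x$ with probability one.*

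**Proof.** We show that suitable weights imitate a descent method that knows the support. Define

$$\Psi(z)=\rho\|z_S\|_1+\|z_{S^c}\|_1.$$

By (5), $\bar x$ is the unique minimizer of $\Psi$ subject to $\Phi z=b$. Hence, if $\tilde z^Z$ minimizes $\Psi$ for $\tilde b$, then $z^Z=\bar x$.

Suppose that $z=\tilde z^Z$ does not minimize $\Psi$ for $\tilde b$. We claim that there are weights $w\in[\rho,1]^n$, equal to one outside $Z$, for which every $w$-optimal basis $Z'$ satisfies

$$\Psi(\tilde z^{Z'})<\Psi(z). \tag{6}$$

Let $w^0$ equal $\rho$ on $Z\cap S$ and one elsewhere. Then $\Psi\le\|\cdot\|_{w^0}$, with equality at $z$. If $Z$ is not $w^0$-optimal, the weights $w^0$ prove the claim.

Otherwise, let $y^0$ be a certificate for $z$ and $w^0$. It is not a certificate for $\Psi$, so some $i\in S\setminus Z$ has

$$\rho<|y^0(i)|\le1.$$

Put $\sigma=\operatorname{sgn}y^0(i)$, and let $d$ be the null vector supported in $Z\cup\{i\}$ with $d(i)=\sigma$. The right derivative of $\Psi(z+td)$ at $t=0$ is

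$$\rho+\sum_{j\in Z}y^0(j)d(j)=\rho-|y^0(i)|<0.$$

This slope persists until a component in $Z$ vanishes, which must happen because $\Psi\ge0$. Let $z'$ be the first such point, and let $j_0$ be a vanishing index. Since $d(j_0)\ne0$, the set $(Z\setminus\{j_0\})\cup\{i\}$ is a basis. Thus $z'$ is basic, and $\Psi(z')<\Psi(z)$. It remains to make $z'$ the unique basic minimizer.

By (5) and compactness, there are $\rho'\in(\rho,1)$ and $\gamma\in(0,1)$ such that

$$2\|v_S\|_\infty+\rho'\|v_S\|_1\le\gamma\|v_{S^c}\|_1,\qquad v\in\ker\Phi.$$

Set $\theta=(1-\rho)/2$, and define $a$ by $(1-\theta)|y^0(i)|+\theta a=1$. Then $1\le a<2+\rho$. Prescribe $y^1$ on $S$ by

$$y^1(i)=a\sigma,\qquad y^1(j)=\rho'\operatorname{sgn}z(j)\quad(j\in Z\cap S),$$

and by zero on the rest of $S$. On $\ker\Phi$, the functional $v\mapsto-(y^1_S)^Tv_S$ is bounded in absolute value by $\gamma\|v_{S^c}\|_1$. By the Hahn–Banach theorem, $y^1$ therefore extends to a vector orthogonal to $\ker\Phi$ with $\|y^1_{S^c}\|_\infty\le\gamma$.

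Let $y=(1-\theta)y^0+\theta y^1$. Then $y(i)=\sigma$, and $|y(j)|<1$ outside $Z\cup\{i\}$. Define

$$w(j)=y(j)\operatorname{sgn}z(j)\quad(j\in Z),\qquad w(j)=1\quad(j\notin Z).$$

On $Z\cap S$, these weights lie strictly between $\rho$ and $\rho'$. On $Z\setminus S$, they lie in

$$[1-\theta-\theta\gamma,\ 1-\theta+\theta\gamma]\subset(\rho,1).$$

So $y$ is a certificate for $z$ and $w$. The minimizers are exactly the feasible vectors that are supported in $Z\cup\{i\}$ and whose nonzero components have the signs of $y$. They form the segment $[z,z']$, whose only basic points are its endpoints. Increase $w(j_0)$ slightly. This raises the cost of $z$, keeps that of $z'$, and lowers no other cost. The claim follows.

There are finitely many bases, so (6) also holds for all sufficiently close weights. Hence there is $p_0>0$ such that each iteration from a basis that does not minimize $\Psi$ decreases $\Psi$ with conditional probability at least $p_0$.

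Let $B$ be the number of bases. From any state, the algorithm stops within $B$ further iterations with probability at least $p_0^B$. It therefore stops almost surely. Its output is $\bar x$, the only $k$-sparse solution. □

### 3.2. Matrices satisfying the condition

**Theorem 4.** *There is an absolute constant $C$ such that, for all $n$, $k$ and $\rho$, some matrix with full row rank and $m\le C\,M(n,k,\rho)$ satisfies the hypotheses of Theorem 3.*

**Proof.** Put

$$p=4901k,\qquad q=(2\Gamma)^{1/4},\qquad m=2p+\left\lceil\frac{8\,(1+p\log(en/k))}{\log(2\Gamma)}\right\rceil.$$

Then $m\le CM$. If $n\le m$, take the $n\times n$ identity matrix. Otherwise let $\Phi$ have independent standard Gaussian entries. Almost surely, every $m$ columns are independent.

For an $m\times p$ standard Gaussian matrix $G$ with $m-p\ge4$, and for $q\ge1$ and $u>0$, we have

$$\Pr\left\{\sigma_{\min}(G)\le\frac{m-p+1}{eq\sqrt m}\right\}\le q^{-(m-p+1)},$$

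$$\Pr\{\sigma_{\max}(G)\ge\sqrt m+\sqrt p+u\}\le e^{-u^2/2};$$

see [17, Proposition 10.4] and [2, Theorem 9.26]. Take $u=q\sqrt m$. Then all $p$-column submatrices of $\Phi$ have their singular values in

$$[\alpha,\beta]=\left[\frac{\sqrt m}{2eq},\ 3q\sqrt m\right],$$

except with probability at most $2(en/k)^pq^{-m/2}<1$. Fix a matrix with these properties.

Let $v\in\ker\Phi$ and $|S|\le k$. As in the usual restricted isometry argument, split $S^c$ into blocks $B_1,B_2,\dots$ of size $4900k$ in decreasing order of $|v(i)|$, with the last block possibly smaller. Then

$$\alpha\|v_S\|_2\le\|\Phi v_{S\cup B_1}\|_2\le\beta\sum_{j\ge2}\|v_{B_j}\|_2\le\frac{\beta\|v_{S^c}\|_1}{70\sqrt k}.$$

In particular, $v_{S^c}\ne0$ if $v\ne0$. We have $\beta/\alpha=6e\sqrt{2\Gamma}$. Also $2+\rho\sqrt k\le3\sqrt{k/\Gamma}$, because $1\le\Gamma\le\min\{k,1/\rho\}$. Therefore

$$2\|v_S\|_\infty+\rho\|v_S\|_1\le(2+\rho\sqrt k)\|v_S\|_2\le\frac{18e\sqrt2}{70}\|v_{S^c}\|_1.$$

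The last constant is less than one. □

Theorems 2–4 show that $M(n,k,\rho)$ is the optimal order for admissible reweighting, uniformly in all three parameters. For example, if $\rho=0$ and $n$ is polynomial in $k$, then $O(k)$ measurements suffice. In the same setting with $n\ge k^2$, ℓ₁ minimization needs order $k\log k$.

## 4. Comparison with ℓ₁ minimization on a fixed matrix

We now return to the two-level rule of [1].

### 4.1. One reweighting

**Theorem 5.** *Let $K\le n-k$. The two-level method recovers every $k$-sparse signal within one reweighting if and only if every $k$-sparse signal is the unique ℓ₁ minimizer for its measurements.*

**Proof.** Sufficiency is immediate. For necessity, we choose a signal that has an ℓ₁ solution with disjoint support, an idea also used in [10].

If ℓ₁ minimization fails for some $k$-sparse signal, the null space property fails on a set $S$ of size $k$. Hence

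$$\mu=\min\{\|v_{S^c}\|_1:v\in\ker\Phi,\ \|v_S\|_1=1\}\le1.$$

Take a minimizer $v$, and put $\bar x=v_S$ and $z=-v_{S^c}$. For every null vector $u$,

$$\|\bar x-u\|_1\ge\big|1-\|u_S\|_1\big|+\mu\|u_S\|_1\ge\mu.$$

Thus $z\ne\bar x$ is an ℓ₁ minimizer. It has a top set disjoint from $S$, and the resulting weights give

$$\|z\|_w\le\mu\le1=\|\bar x\|_w.$$

Some run therefore has $x_0\ne\bar x$ and $x_1\ne\bar x$. □

### 4.2. Several reweightings

**Theorem 6.** *Let $2\le h\le k$, $T\ge2$ and $K\ge16kT/(1-\rho)$ be integers, and let $0<\eta\le1$. There is a matrix $\Phi$ with a $T$-dimensional null space such that:*

1. *For every $k$-sparse $\bar x$, every run of the two-level method has $x_l=\bar x$ for all $l\ge T$.*
2. *For some set $H$ of $h$ indices,*

$$\|\Phi\mathbf 1_H\|_\Phi\le\rho h+(1-\rho)\lceil h/T\rceil+\eta.$$

The construction forces the errors to visit $T$ lines in a fixed order. Recovery fails at a step only if many components in $H$ nearly vanish. The lines are chosen so that no signal can cause this on all of them.

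**Proof.** *Construction.* Put

$$r=\lceil h/T\rceil,\qquad \mu=\rho h+(1-\rho)r,\qquad c=\mu+\eta/2,$$

$$g=\left\lceil\frac{6kT}{1-\rho}\right\rceil,\qquad \delta=\frac{(1-\rho)\eta}{10T},\qquad \zeta=\frac{\delta}{4(h+1)}.$$

Then $\mu\ge1$ and $K\ge2g+2k$. Choose $N\ge K+k$ so large that $\nu=c/N$ satisfies

$$K\nu\le\zeta,\qquad 4T\nu<\zeta2^{-Th}. \tag{7}$$

The indices consist of $H=\{1,\dots,h\}$, groups $G_1,\dots,G_{T-1}$ of size $g$, and groups $D_0,\dots,D_{T-1}$ of size $N$, all disjoint. Let $G_0=G_T=\emptyset$. Set $A_0=0$, $d_0=c$, and

$$A_l=\frac{(l+1)\delta}{1-\rho},\qquad d_l=c+\delta-A_l\qquad(1\le l<T).$$

Then $A_l\le\eta/10$, $\ \mu+0.4\eta\le d_l\le c$, and

$$d_l+\rho A_l=c-l\delta\quad(l\ge0),\qquad d_l+A_l=c+\delta\quad(l\ge1). \tag{8}$$

For $0\le l<T$, define

$$v_l(i)=\begin{cases}\exp(\zeta2^{-(lh+i)}),&i\in H,\\ A_l/g,&i\in G_l,\\ \zeta/g,&i\in G_{l+1},\\ d_l/N,&i\in D_l,\\ 0,&\text{otherwise}.\end{cases}$$

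Let $\Phi$ have null space $\operatorname{span}\{v_0,\dots,v_{T-1}\}$. The entries on $H$ lie in $[1,1+\zeta]$, so

$$\|\mathbf 1_H-v_0\|_1\le c+(h+1)\zeta\le\mu+\eta.$$

This proves the second assertion.

Fix a $k$-sparse $\bar x$. Entries of $v_j$ outside $H$ are at most $\eta/(10g)$. Also, at most $K$ weights differ from one at any step. Therefore

$$\sum_{i\in S\setminus H}v_j(i)\le\frac\delta6,\qquad \sum_{i\in D_j\setminus S}w(i)v_j(i)\ge d_j-(K+k)\nu\ge\mu+0.3\eta. \tag{9}$$

*Step 1: if at most $r$ indices in $S\cap H$ have weight one, then $\bar x$ is the unique minimizer.* The weights on $S\cap H$ then sum to at most $\mu$. For $u=\sum_jp_jv_j\ne0$, (9) gives

$$\|u_S\|_w\le(\mu+h\zeta+\delta/6)\|p\|_1<(\mu+0.3\eta)\|p\|_1\le\|u_{S^c}\|_w.$$

Hence $\|\bar x-u\|_w>\|\bar x\|_w$. In particular, a run that reaches $\bar x$ stays there, because every top set of $\bar x$ contains $S$.

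*Step 2: top sets on a line.* Suppose that $x_l=\bar x-q_lv_l$ with $q_l\ne0$. This vector has at least $N-k\ge K$ nonzero components, so $I_l\subseteq\operatorname{supp}x_l$.

All components larger than $\nu|q_l|$ in absolute value lie in $S\cup H\cup G_l\cup G_{l+1}$. There are at most $K$ of them, so they all belong to $I_l$. Since $\zeta/g>\nu$, the set $I_l$ contains $G_{l+1}\setminus S$. It also contains $H\setminus R_l$, where

$$R_l=\{i\in H:|\bar x(i)-q_lv_l(i)|\le\nu|q_l|\}.$$

*Step 3: until recovery, $x_l=\bar x-q_lv_l$ for $l<T$.* We use induction on $l$, and write $x_l=\bar x-\sum_jp_jv_j$.

First, no two coefficients have opposite signs. Otherwise, move two such coefficients toward zero by the same small amount $t$. By (9), the cost on their two sets $D_j\setminus S$ falls by at least $2t$. The remaining cost rises by at most

$$\big(\eta/5+(h+4)\zeta\big)t<t.$$

This contradicts optimality.

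All $v_j$ are nonnegative. The cost outside $S\cup H$ is thus $\sum_j\pi_j|p_j|$, where

$$\pi_j=\sum_{i\notin S\cup H}w(i)v_j(i).$$

For $l=0$, all weights are one. For $l\ge1$, Step 2 applied to $x_{l-1}$ shows that $G_l\setminus S$ has weight $\rho$, and that $G_j\setminus S$ has weight one for $j>l$. In both cases, (7)–(9) give

$$\pi_l\le c-l\delta+\zeta,\qquad \pi_j\ge c-(l-1)\delta-\delta/6-\zeta\quad(j\ne l).$$

Moreover,

$$\sum_{i\in S\cup H}|v_l(i)-v_j(i)|\le h\zeta+\delta/6.$$

For $j\ne l$, replacing $p_jv_j$ by $p_jv_l$ therefore changes the cost by at most

$$\big(-\delta+\delta/3+(h+2)\zeta\big)|p_j|\le-\delta|p_j|/3.$$

Optimality forces $p_j=0$ for all $j\ne l$.

*Step 4: some $R_l$ is small.* Suppose that none of $x_0,\dots,x_T$ equals $\bar x$. By Steps 1–3, $|R_l|\ge r+1$ for every $l<T$.

Form a bipartite graph joining $l$ to $i$ when $i\in R_l$. It has $T+h$ vertices and at least $T(r+1)\ge T+h$ edges. It therefore contains a cycle, whose length is at most $2T$. Every edge satisfies

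$$\Big|\log|\bar x(i)|-\log|q_l|-\zeta2^{-(lh+i)}\Big|\le2\nu.$$

Take the alternating sum around the cycle. The logarithms cancel, leaving

$$\zeta\Big|\sum\pm2^{-(lh+i)}\Big|\le4T\nu.$$

The exponents $lh+i$ are distinct integers between $1$ and $Th$, so the sum is a nonzero multiple of $2^{-Th}$. This contradicts (7). □

Two choices of parameters are of particular interest.

* Take $h=T=2$ and $\eta<1-\rho$. Then $\|\Phi\mathbf 1_H\|_\Phi<2$, so ℓ₁ minimization fails on a 2-sparse signal. Yet two reweightings recover every $k$-sparse signal. This holds for every $k$, every $\rho<1$, and every $K\ge32k/(1-\rho)$.
* Take $h=T=k$. Then $\|\Phi\mathbf 1_H\|_\Phi\le1+\rho(k-1)+\eta$. Thus the right-hand side of (4) cannot be increased, even for matrices on which the two-level method recovers every $k$-sparse signal.

These matrices are nearly square, but the same behaviour occurs with strong compression. Form a block-diagonal matrix whose second block has the null space property of order $k+K$. That block is recovered exactly at every step, so the proof is unchanged. For all sufficiently large $n$, the resulting matrix can have $O(K\log n)$ rows.

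## 5. Conclusion and further study

Before an admissible scheme reaches the signal, at least one true component must carry the full weight. This gives a sharp necessary condition, and it fixes the optimal number of measurements for the class at order $M(n,k,\rho)$. It also separates the two-level method from the global minimizer of its penalty.

For the two-level rule itself, our bounds do not match when $\rho$ tends to zero. The best upper bound we know is $O(k\log(en/k))$, inherited from ℓ₁ minimization. This is optimal in order for each fixed $\rho>0$, but a factor $O(\log k)$ remains in general. It is also open whether an admissible scheme can attain the order $M(n,k,\rho)$ in polynomial time.
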